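\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\Vb}{V_{\mathsf{blind}}}
\newcommand{\Vs}{V_{\mathsf{sight}}}
\newcommand{\po}{\pi^{\circ}}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\title{\textbf{Social Equality Without Group Labels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Affirmative action is often justified by the equality it is meant to bring about. Many institutions, however, may not use group identity or do not have it. Can they reach the same end blindly, and at what cost? We answer both questions in the model of Mouzannar, Ohannessian and Srebro, where the qualifications of each group respond to that group's selection rates. We allow any number of groups and qualification levels, and any smooth dynamics with positive transition probabilities.

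We give an exact formula for the best long-run utility of a group-blind policy that equalizes all starting conditions. With two qualification levels, as in the original model, blindness is free: this utility is the most that an institution could guarantee with group labels and no fairness requirement. With three or more levels it is not free, and the worst-case price is exactly the ratio of social influence to social mobility, whenever that ratio exceeds one. Finally, a single policy reaches equality and attains the optimal blind utility under all such dynamics. It does not know the dynamics, and it never sees a group label or a group statistic. This is possible because the stability of equality between hidden groups can be read off the response of the pooled population to small changes of policy.
\end{abstract}

\section{Introduction}

A selection process changes the population that it selects from. If people respond to what happens to their peers, then two groups that differ only in their history can stay apart forever under a rule that treats them alike. Mouzannar, Ohannessian and Srebro \cite{MOS} gave a general model of this effect and asked when fair decisions lead to \emph{social equality}, meaning that the groups' qualifications converge to each other. They found that demographic parity has two faces. Under-accepting the advantaged group equalizes under broad conditions, but may leave society less qualified. Over-accepting the disadvantaged group is beneficial when it equalizes, but it may fail to do so.

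Both remedies require the institution to know who belongs to which group and to act on it. This is frequently illegal or impossible. The groups through which influence travels may also be neighborhoods or schools that no protected attribute records. So there is a question that precedes the choice of a fairness constraint: is group information needed for social equality at all?

Equality alone is easy to obtain. If nobody is selected, all groups face the same selection rates and drift together. The difficulty is to obtain equality together with high utility, because the selection that produces utility can also amplify differences. A sighted institution can correct these differences as they appear. A blind one has to make all of them die out under one common sequence of decisions. If it has no group data, it must do so without observing them.

This paper determines what such an institution can achieve. Its contributions are the following.
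\begin{itemize}
\item An exact formula for the optimal long-run utility under blind equalization. It shows that periodic policies which shrink all gaps exponentially fast lose nothing (Theorem \ref{th:value}).
\item The price of blindness. It is $1$ with two qualification levels (Theorem \ref{th:two}). With three or more, its worst case is $\max\{1,L/\gamma\}$, where $L$ measures influence and $\gamma$ measures mobility (Theorem \ref{th:price}).
\item One policy, independent of the dynamics and of the groups, that reaches equality and attains the optimal blind utility using only unlabeled applicants (Theorem \ref{th:universal}).
\end{itemize}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} sets up the model. Sections \ref{sec:known} and \ref{sec:unknown} treat known and unknown dynamics respectively, and Section \ref{sec:conclusion} concludes. All proofs are in Appendix \ref{apx}.

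\section{Related Work}\label{sec:related}

In economics, persistent inequality between groups that are ex-ante equal is a classical theme \cite{CL,BLS}. The cost of color-blind alternatives to affirmative action has been studied in static and equilibrium models \cite{CE,FLY}. There, a blind institution meets a representation target by distorting its criteria, and it pays for as long as the groups differ. Here the difference itself is to be removed, and the cost is what remains in the long run.

In the fairness literature, the closest work is \cite{MOS}, which supplies the model, the definition of equality, and the observation that equal selection rates at each level contract the gap between groups. That paper and \cite{Zhang} analyze myopic policies. Findings on blind policies have mostly been negative. Blind hiring can preserve asymmetric outcomes \cite{HC}. Raab and Liu \cite{RL} show that disparities persist under a repeatedly retrained group-independent classifier, and remove them with a group-dependent controller. Somerstep, Ritov and Sun \cite{SRS} prove that blind hiring cannot equalize groups that differ in costs or in ex-ante skills. Positive results for group-independent rules are known when a person's transitions depend only on that person's own level and outcome \cite{MG,JW}. Such models have no peer influence, which is the obstacle here. Unknown dynamics are treated by reinforcement learning in \cite{Yin}, using measurements of group disparity. The work \cite{Hashimoto} dispenses with demographics, but it controls the risk of the worst-off group and does not address equality of qualifications.

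Several tools come from elsewhere. That contraction makes a system entrain to a periodic input is standard \cite{RBS}, and open-loop inputs that induce contraction are designed in \cite{LBS}. Theorem \ref{th:value} is a converse that preserves utility. Its proof adapts the mechanism behind Yomdin's theorem \cite{Yomdin}, in which $r$ derivatives divide a local growth rate by $r$, and a maximal-rank argument familiar from geometric control \cite{Krener}. Searching through a dense set of controllers, as Section \ref{sec:unknown} does, is an old idea in adaptive control \cite{Martensson}. The new difficulty is that the quantity to be stabilized is never observed.

\section{Model}\label{sec:model}

\subsection{Society: groups and levels}

There are finitely many groups $j$, with population shares $g_j$. Each individual has a qualification level $v\in\{0,\dots,d-1\}$. The \emph{profile} $\pi^j_t$ of group $j$ at time $t$ is its distribution over levels, a row vector in the probability simplex $\cP$.

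For $z\in\mathbb R^d$, put $\|z\|=\max_S|\sum_{v\in S}z(v)|$, the maximum being over sets of levels. On the space $H$ of vectors with zero sum this is the total variation norm. In particular, $\cP$ has diameter $1$.

\subsection{Institution: schedules and utility}

A \emph{rule} $\tau\in[0,1]^d$ selects an individual of level $v$ with probability $\tau(v)$. Applied to a group with profile $\pi$, it gives the \emph{selection rates} $\beta=\tau\odot\pi$, where $\odot$ is the coordinatewise product. It earns
\[
U(\pi,\tau)=\sum_v u(v)\tau(v)\pi(v),
\]
where the utilities are normalized so that $|u(v)|\le1$. The institution receives the $g_j$-weighted average of these earnings.

A \emph{schedule} is a measurable assignment of rules to the times in $[0,T]$ or $[0,\infty)$. A \emph{sighted} institution may use a different schedule for each group. A \emph{blind} institution uses the same one for everybody. For finite schedules, $|\sigma|$ is the length, $\rho\sigma$ is $\rho$ followed by $\sigma$, and $\sigma^k$ is $\sigma$ played $k$ times. The schedule $\mathbf 0_m$, which selects nobody for time $m$, is a \emph{pause}.

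\subsection{Influence Dynamics}

\begin{assumption}[Dynamics]\label{as:dyn}
Every group evolves by
\begin{equation}\label{eq:dyn}
\frac{d\pi_t}{dt}=F(\pi_t,\tau_t):=\pi_tP(\tau_t\odot\pi_t)-\pi_t ,
\end{equation}
where $P$ is a $C^\infty$ map from $[0,1]^d$ to the stochastic $d\times d$ matrices with positive entries.
\end{assumption}

For $d=2$, let the rows of $P$ be $(1-f_0,f_0)$ and $(1-f_1,f_1)$. Then \eqref{eq:dyn} is the continuous-time model of \cite{MOS}, with the added requirements that $f_0,f_1$ be smooth and take values in $(0,1)$. No monotonicity, contractivity or bound on the number of equilibria is assumed.

Write $P_v$ for row $v$ of $P$. The \emph{mobility} $\gamma$ and the \emph{influence} $L$ are
\[
\gamma=1-\max_{\beta,v,w}\|P_v(\beta)-P_w(\beta)\|,\qquad
L=\max_v\sup_{\beta\ne\beta'}\frac{\|P_v(\beta)-P_v(\beta')\|}{\|\beta-\beta'\|}.
\]
Put $R=L/\gamma$. Let $\kappa>0$ be the smallest value of any entry of $P$, so that $\gamma\geq d\kappa>0$. The \emph{baseline} profile $\po$ is the stationary distribution of $P(0)$.

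For a finite schedule $\sigma$ and a starting profile $x$, let $\Phi_\sigma(x)$ be the final profile and let $W_\sigma(x)=\int_0^{|\sigma|}U(\pi_t,\sigma_t)\,dt$ be the total utility. Let $\ell(\sigma)$ be the Lipschitz constant of $\Phi_\sigma$ on $\cP$. It is the largest factor by which $\sigma$ multiplies a gap between groups. For an infinite schedule $\tau$, write $\tau|_t$ for its restriction to $[0,t]$ and $\Phi_t=\Phi_{\tau|_t}$.

\begin{lemma}\label{lem:basic}
Any two trajectories under the same schedule satisfy, for almost every $t$,
\[
\frac{d}{dt}\|\pi_t-\pi'_t\|\le\big(L\max_v\tau_t(v)-\gamma\big)\|\pi_t-\pi'_t\| .
\]
Hence $\ell(\sigma)\le e^{(L-\gamma)|\sigma|}$ and $\ell(\mathbf 0_m)\le e^{-\gamma m}$.
\end{lemma}

Thus every blind schedule equalizes if $R<1$. The case of interest is $R>1$, where disparate equilibria can exist.

A central tenet of \cite{MOS} is that policy acts only through selection rates. It has a consequence on which the rest of the paper depends. Along a trajectory, let $M(s,t)$ be the derivative of the map from the profile at time $s$ to the profile at time $t$. It acts on row vectors in $H$ and describes the fate of a small gap between groups. Define the \emph{responses}
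\[
h_v(s,t)=\tau_s(v)\,\frac{\partial F}{\partial\tau(v)}(\pi_s,\tau_s)\,M(s,t)\in H .
\]
Up to sign, $h_v(s,t)$ is the effect at time $t$ of a brief proportional cut in the selection of level $v$ at time $s$. It is a property of a single population and involves no comparison between groups.

\begin{proposition}\label{prop:response}
Along any trajectory that starts at $\po$, for all $0\le a\le t$,
\[
\|M(a,t)\|\le e^{-\gamma(t-a)}+\frac2\kappa\int_a^t e^{-\gamma(s-a)}\max_v\|h_v(s,t)\|\,ds .
\]
\end{proposition}

In words, a population that forgets small changes of policy also forgets small differences between its groups.

\subsection{Social Equality and Long-Run Utility}

\begin{definition}[Social Equality]\label{def:eq}
An infinite blind schedule is \emph{equalizing} if $\|\Phi_t(x)-\Phi_t(y)\|\to0$ for all $x,y\in\cP$.
\end{definition}

This is the definition of \cite{MOS}, applied to a schedule. It covers every group, however small and wherever it starts, and it asks for no rate or uniformity. An equalizing schedule has the same long-run utility from every starting profile. Define
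\[
\Vb=\sup_{\tau\text{ equalizing}}\ \limsup_{T\to\infty}\frac{W_{\tau|_T}(\po)}T .
\]
For comparison, let $W^*_T(x)=\sup_{|\sigma|=T}W_\sigma(x)$ and
\[
\Vs=\inf_{x\in\cP}\ \limsup_{T\to\infty}\frac{W^*_T(x)}T .
\]
No institution can guarantee more than $\Vs$ over all starting profiles, even if it is sighted, knows the dynamics, and ignores equality. Clearly $0\le\Vb\le\Vs$. The ratio $\Vs/\Vb$ is the \emph{price of blindness}.

\section{Blind Selection under Known Dynamics}\label{sec:known}

\subsection{The Value of Blind Equality}

There is a simple way to equalize. Play any finite schedule, pause long enough to undo the amplification it may have caused, and repeat. The first theorem says that nothing does better.

\begin{theorem}\label{th:value}
With the supremum taken over all finite schedules of positive length,
\begin{equation}\label{eq:value}
\Vb=\sup_\sigma\ \frac{\min_{x\in\cP}W_\sigma(x)}{|\sigma|+\gamma^{-1}\max\{0,\log\ell(\sigma)\}} .
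\end{equation}
Moreover, for every $\eps>0$ there is a finite schedule $\rho$ with $\ell(\rho)<1$ and $\min_xW_\rho(x)\ge(\Vb-\eps)|\rho|$.
\end{theorem}

The substance is the upper bound. An equalizing schedule need not be periodic, and it can converge arbitrarily slowly and non-uniformly. The proof turns any such schedule into a contraction at almost no loss of utility. In \cite{MOS}, contractivity is a restrictive sufficient condition for equality. Theorem \ref{th:value} shows that it costs nothing once it is imposed on a whole period.

\subsection{Two Qualification Levels}

\begin{theorem}\label{th:two}
Let $d=2$ and $u(0)\le0\le u(1)$.
\begin{itemize}
\item[(a)] For all dynamics, $\Vb=\Vs$.
\item[(b)] Suppose $\underline u:=\min\{u(1),-u(0)\}>0$, and let $A$ be the initially most qualified group. For a blind schedule $\sigma$ of length $T$, put $\mathrm{Reg}(\sigma)=W^*_T(\pi^A_0)-\sum_jg_jW_\sigma(\pi^j_0)$. Then
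\[
\sum_jg_j\int_0^T\|\pi^A_t-\pi^j_t\|\,dt\ \le\ \frac1\gamma+\frac R{\underline u}\,\mathrm{Reg}(\sigma).
\]
If some schedule of length $t_0$ raises the qualified share of the least qualified group to $\pi^A_0(1)$, then for every $T$ some blind schedule has $\mathrm{Reg}(\sigma)\le2t_0+1$.
\end{itemize}
\end{theorem}

Part (a) says that in the original model, group labels add nothing to the long-run utility that can be guaranteed, and equality subtracts nothing from it.

A guarantee over all starting profiles does not protect a group that starts at a level which others can never reach. Part (b) deals with the actual starting profiles. Its benchmark is the best that could be done if everybody started as well as group $A$. If the lowest group can catch up under some policy, then a blind institution comes within a constant of this benchmark. The total inequality along the way is also bounded, independently of the horizon. The institution needs no concern for fairness, since low regret already forces this outcome. In this setting, persistent inequality is a result of myopia.

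\subsection{Three or More Qualification Levels}

One might expect the binary model to be representative. A third level changes the answer.

\begin{theorem}\label{th:price}
\begin{itemize}
\item[(a)] For every $d$ and all dynamics, $\Vb\ge\Vs/\max\{1,R\}$.
\item[(b)] Let $d\ge3$, $\gamma\in(0,1]$, $R_0>1$ and $\zeta>0$. There are dynamics with mobility $\gamma$ and $R\le R_0$, and a nondecreasing utility $u$, with the following properties. A sighted policy reaches equality and earns $\Vs>0$ from all starting profiles. Any blind schedule that equalizes two groups with $\pi^A_0(0)\ne\pi^B_0(0)$ has long-run utility at most $(1/R_0+\zeta)\Vs$ on each of them.
\end{itemize}
\end{theorem}

Part (b) asks much less of the schedule than Definition \ref{def:eq} does. It therefore also applies to an institution that monitors two known groups exactly and is only forbidden to treat them differently.

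The example has a reading in terms of the mismatch debate discussed in \cite{MOS}. Selecting from the lowest level moves people out of the middle, some upward and some downward, so that both sides of the debate are right. Utility is highest at an intermediate rate of over-acceptance. A quota holds each group at that rate. A common selection probability that does the same amplifies small gaps at a rate close to $L-\gamma$, and no rule shrinks them at a rate above $\gamma$. A blind institution can therefore spend only about a fraction $\gamma/L$ of its time there. In the same example, equalizing rules that are constant in time earn an arbitrarily small fraction of $\Vs$, so variation over time is essential in part (a).

\section{Blind Selection under Unknown Dynamics}\label{sec:unknown}

Now suppose that the institution knows only $d$ and $u$. It does not know $P$, any bound on $P$, or anything about the groups. At most once per unit of time, it may draw a random individual from the pooled population $\sum_jg_j\pi^j_t$ and observe that individual's level. A \emph{label-free policy} builds a blind schedule from these observations.

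\begin{theorem}\label{th:universal}
There is a label-free policy with the following property. For all dynamics satisfying Assumption \ref{as:dyn}, all groups and all starting profiles, the schedule that it produces almost surely satisfies
\[
\sup_{x,y\in\cP}\|\Phi_t(x)-\Phi_t(y)\|\le e^{-t/\log^3t}\ \text{ for all large }t,
\qquad
\lim_{T\to\infty}\frac{W_{\tau|_T}(x)}T=\Vb\ \text{ for all }x\in\cP .
\]
\end{theorem}

Ignorance of the dynamics and of the groups thus adds nothing to the price of blindness. In the original two-level model, this policy reaches equality and earns $\Vs$.

The policy runs in epochs $n=2,3,\dots$. In epoch $n$, put $\eta=2^{-n^2}$ and call the multiples of $\eta$ in $[0,n]$ \emph{grid times}. The \emph{candidates} are the schedules $\sigma$ of length $n$ that are constant between consecutive grid times and whose entries are multiples of $\eta$. For a grid time $s<n$, let $\sigma^{s,v}$ be $\sigma$ with its entry $v$ multiplied by $1-\eta$ on $[s,s+\eta)$.

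\begin{enumerate}
\item \emph{Measure.} A \emph{probe} of a pair $(\sigma,\rho)$ plays $\mathbf 0_{n^4}\,\sigma^{n^2}\rho$ and then observes one individual. Let $\hat\pi_\sigma(\rho)$ be the empirical distribution of $\eta^{-8}$ such probes. Compute it for every candidate $\sigma$, with $\rho$ ranging over the schedules $\sigma^{s,v}$ and the restrictions $\sigma|_s$ to grid times.
\item \emph{Certify.} Put $w(s)=1/n$ for $s<n/2$ and $w(s)=n$ otherwise. A candidate \emph{passes} if
\begin{equation}\label{eq:test}
\|\hat\pi_\sigma(\sigma)-\hat\pi_\sigma(\sigma|_0)\|\le\eta
\quad\text{and}\quad
\|\hat\pi_\sigma(\sigma)-\hat\pi_\sigma(\sigma^{s,v})\|\le\eta^2w(s)\ \text{ for all }s,v .
\end{equation}
\item \emph{Select.} Take a passing candidate $\sigma$ with the largest score $\eta\sum_{s<n}U(\hat\pi_\sigma(\sigma|_s),\sigma_s)$, or $\sigma=\mathbf 0_n$ if none passes. Play the \emph{warm-up} $\mathbf 0_{n^4}\,\sigma^{n^2}$.
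\item \emph{Deploy.} Play $\sigma$ a further $m_n=\lceil E_2+\dots+E_{n+1}\rceil$ times. Here $E_i$ is the duration of steps 1--3 in epoch $i$, which is known in advance.
\end{enumerate}

The first test in \eqref{eq:test} checks that the pooled population has settled into a cycle. The second checks that it forgets small changes of policy. Through Proposition \ref{prop:response}, the two tests certify that equality is stable for groups that the institution cannot see.

\begin{remark*}
Pauses are drastic, but no general guarantee can keep the selection probability of qualified individuals above a fixed $c\in(0,1]$. Take $d=2$ and let $f_0=f_1$ be a smooth increasing interpolation between the value $c/8$ for $\beta(1)\le c/4$ and the value $1/2$ for $\beta(1)\ge c/2$. Groups with qualified shares $c/8$ and $1/2$ then never move, even under a sighted policy.
\end{remark*}

\section{Conclusions}\label{sec:conclusion}

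When groups respond alike to their own selection rates, social equality can be reached without group labels and without knowledge of the dynamics. What labels provide is the ability to hold society at a state where equality would otherwise be unstable. This ability adds nothing to the guaranteed long-run utility with two qualification levels. With more levels it is worth up to a factor $L/\gamma$.

These results concern what is possible in the long run. The policy of Theorem \ref{th:universal} is an existence proof: its epochs are enormously long, and no rate is claimed for its utility. The model also excludes groups whose dynamics differ, as well as discounting, and either could favor sighted policies. Finding efficient versions of the certificate \eqref{eq:test} for structured dynamics is a natural next step.

\appendix
\section{Deferred proofs}\label{apx}

The following standard facts about differential equations with measurable inputs are used throughout. Solutions depend smoothly on the starting profile and on parameters that enter the equation smoothly. Over time $t$, the first two derivatives of the flow are $O(e^{Ct})$, uniformly over schedules. If schedules of a fixed length converge in $L^1$, then $\Phi_\sigma$, its derivative and $W_\sigma$ converge uniformly. Note also that $|U|\le1$ and $|U(x,\tau)-U(y,\tau)|\le2\|x-y\|$.

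\subsection{Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The unit ball of $H$ is the convex hull of the differences of standard basis vectors. This gives Dobrushin's inequality $\|zP(\beta)\|\le(1-\gamma)\|z\|$ for $z\in H$. With $\bar\tau=\max_v\tau(v)$, one also has $\|\tau\odot z\|\le\bar\tau\|z\|$. The difference $z=\pi-\pi'$ satisfies
\[
\dot z=-z+zP(\beta)+\pi'\big(P(\beta)-P(\beta')\big),\qquad \beta-\beta'=\tau\odot z .
\]
The last two terms together have norm at most $(1-\gamma+L\bar\tau)\|z\|$. Hence $\|z+\theta\dot z\|\le(1+\theta(L\bar\tau-\gamma))\|z\|$ for $0<\theta<1$. Letting $\theta\to0$ gives the differential inequality, and Gr\"onwall's inequality gives the rest.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:response}]
Since $\po=\po P(0)$ has all entries at least $\kappa$, and $\dot\pi_s(v)\ge\kappa-\pi_s(v)$, one has $\pi_s(v)\ge\kappa$ at all times. Put $Q_s=P(\beta_s)-I$ and
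\[
b_v(s)=\tau_s(v)\frac{\partial F}{\partial\tau(v)}(\pi_s,\tau_s)=\tau_s(v)\pi_s(v)\,\pi_s\partial_vP(\beta_s).
\]
The derivative $J_s$ of $F$ in its first argument acts on $z\in H$ by
\[
zJ_s=zQ_s+\sum_vz(v)\tau_s(v)\,\pi_s\partial_vP(\beta_s)=zQ_s+\sum_v\frac{z(v)}{\pi_s(v)}\,b_v(s).
\]
Let $z_s$ solve $\dot z_s=z_sQ_s$ with $z_a=z$. By Dobrushin's inequality, $\|z_s\|\le e^{-\gamma(s-a)}\|z\|$. The derivative of $z_sM(s,t)$ in $s$ is $z_s(Q_s-J_s)M(s,t)$. Integrating from $a$ to $t$ yields
\[
zM(a,t)=z_t+\int_a^t\sum_v\frac{z_s(v)}{\pi_s(v)}\,h_v(s,t)\,ds .
\]
The claim follows because $\sum_v|z_s(v)|=2\|z_s\|$.
\end{proof}

\subsection{Section \ref{sec:known}}

\subsubsection{Theorem \ref{th:value}}

The first step is to show that a smooth curve of profiles which stays small cannot be stretched quickly at any point.

\begin{lemma}\label{lem:curve}
For every $\alpha>0$ there are $\eps\in(0,\alpha]$ and an integer $r$ with the following property. Let $c:[0,1]\to\cP$ be smooth, let $\tau$ be an infinite schedule, and suppose that the curve $c_t=\Phi_t\circ c$ has diameter at most $2\eps$ for all $t\ge n_0$. Then
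\[
\sup_\theta\|c_t'(\theta)\|\le Ce^{\alpha t}\quad\text{for all }t\ge0,
\]
where $C$ depends only on $P$, $\alpha$, $n_0$ and an upper bound on $\sup_\theta\|c^{(r)}(\theta)\|$.
\end{lemma}

\begin{proof}
The derivative of $F$ in $\pi$ has norm at most $K=2+L$ on $H$. Fix $r\ge2$ with $K/r\le\alpha/2$. The Landau--Kolmogorov inequality on an interval \cite{Gorny} provides a constant $A_r$ such that, for $f\in C^r[0,1]$ and $1\le k<r$,
\[
\|f^{(k)}\|_\infty\le A_r\|f\|_\infty^{1-k/r}\big(\|f\|_\infty+\|f^{(r)}\|_\infty\big)^{k/r}.
\]
Let $D_t\le1$ be the diameter of $c_t$, and put $N_t=1+\sup_\theta\|c_t^{(r)}(\theta)\|$. Apply the inequality to each sum of coordinates of $c_t-c_t(0)$. This gives
\begin{equation}\label{eq:LK}
\sup_\theta\|c_t^{(k)}(\theta)\|\le A_rD_t^{1-k/r}N_t^{k/r},\qquad1\le k<r .
\end{equation}

Now differentiate $\partial_tc_t=F(c_t,\tau_t)$ a total of $r$ times in $\theta$. One term is linear in $c_t^{(r)}$ and has norm at most $KN_t$. Each of the others is an $m$-th derivative of $F$, with $m\ge2$, applied to $c_t^{(k_1)},\dots,c_t^{(k_m)}$, where $k_i\ge1$ and $\sum_ik_i=r$. By \eqref{eq:LK}, such a term is at most a constant times $D_t^{m-1}N_t\le D_tN_t$. So for some $C_r$ depending only on $P$ and $r$,
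\[
N_t\le N_0+\int_0^t(K+C_rD_s)N_s\,ds .
\]
Gr\"onwall's inequality gives $N_t\le N_0e^{C_rn_0}e^{(K+2C_r\eps)t}$. Choose $\eps\le\alpha$ with $2C_r\eps/r\le\alpha/2$, and use \eqref{eq:LK} with $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:value}]
Let $S\ge0$ be the right side of \eqref{eq:value}. Given $\sigma$ and $\delta>0$, let $\rho$ be $\sigma$ followed by a pause of length $\gamma^{-1}\max\{0,\log\ell(\sigma)\}+\delta$. Then $W_\rho=W_\sigma$, and $\ell(\rho)<1$ by Lemma \ref{lem:basic}. Repeating $\rho$ forever is equalizing and earns at least $\min_xW_\sigma(x)$ in each period. This proves $\Vb\ge S$. It also proves the last sentence of the theorem, once \eqref{eq:value} is known.

For the converse, let $\tau$ be equalizing, with $V_\tau:=\limsup_TW_{\tau|_T}(\po)/T$. Fix $\alpha>0$ and take $\eps$ and $r$ from Lemma \ref{lem:curve}.

\medskip\noindent\emph{Step 1: a set on which convergence is nearly uniform.}
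Let $\mathcal X$ be the set of profiles $\Phi_\rho(\po)$, for $\rho$ a finite schedule. Its closure $\overline{\mathcal X}$ is the union over $n$ of the closed sets
\[
\{x\in\overline{\mathcal X}:\ \|\Phi_t(x)-\Phi_t(\po)\|\le\eps\text{ for all }t\ge n\}.
\]
By Baire's theorem one of them, with index $n_0$, contains a nonempty set $\mathcal O$ that is open in $\overline{\mathcal X}$.

\medskip\noindent\emph{Step 2: a route into $\mathcal O$ with as many responses as possible.}
For a finite schedule $\rho$ played from $\po$, define the subspace
\[
Y(\rho)=\Big\{\int_0^{|\rho|}\sum_v\xi_s(v)\,h_v(s,|\rho|)\,ds\ :\ \xi\text{ bounded and measurable}\Big\}\subseteq H .
\]
By Lebesgue's differentiation theorem it contains $h_v(s,|\rho|)$ for almost every $s$. For any extension $\rho\sigma$,
\begin{equation}\label{eq:incl}
Y(\rho)\,M(|\rho|,|\rho\sigma|)\subseteq Y(\rho\sigma).
\end{equation}
Since $M$ is invertible, extending a schedule never lowers the dimension of $Y$.

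Let $k$ be the largest value of $\dim Y$, attained by $\rho_1$. The set $\mathcal O$ contains some point $\Phi_{\rho_2}(\po)$. For a long enough pause, the schedule $\rho=\rho_1\mathbf 0_m\rho_2$ therefore satisfies both $\Phi_\rho(\po)\in\mathcal O$ and $\dim Y(\rho)=k$.

Functions with values in $[0,1]^d$ span all bounded measurable functions. So one can choose such functions $\xi^1,\dots,\xi^k$ whose integrals form a basis of $Y(\rho)$. For $\theta\in[0,1]$, put
\[
c^{i,x}(\theta)=\Phi_{\rho\odot(1-\theta\xi^i)}(x),\qquad y_i(x)=-(c^{i,x})'(0).
\]
By variation of constants, $y_i(x)=\int\sum_v\xi^i_s(v)h_v(s,|\rho|)\,ds$, with the responses computed along the trajectory from $x$. By continuity there is $\delta>0$ such that the following hold for all $x\in\mathcal X$ with $\|x-\po\|\le\delta$:
\begin{itemize}
\item $c^{i,x}(\theta)\in\mathcal O$ for $\theta\in[0,\delta]$, and $\Phi_\rho(x)\in\mathcal O$;
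\item the vectors $y_1(x),\dots,y_k(x)$ are linearly independent, uniformly in $x$.
\end{itemize}
Apply Lemma \ref{lem:curve} to the curves $\theta\mapsto c^{i,x}(\delta\theta)$, whose $r$-th derivatives are uniformly bounded. It gives a constant $C$, independent of $x$ and $T$, such that
\begin{equation}\label{eq:slow}
\|z\,D\Phi_T(\Phi_\rho(x))\|\le Ce^{\alpha T}\|z\|\qquad\text{for all }z\in\operatorname{span}\{y_1(x),\dots,y_k(x)\}.
\end{equation}
If $k=0$, this is trivial.

\medskip\noindent\emph{Step 3: closing the loop.}
Take any $T$ such that
\[
W_{\tau|_T}(\po)\ge(V_\tau-\alpha)T,\qquad e^{-2\alpha T}\le\delta,\qquad Ce^{-\alpha T}e^{L|\rho|}\le\tfrac12 .
\]
There are arbitrarily large such $T$. Put $\sigma=\tau|_T\,\mathbf 0_{2\alpha T/\gamma}\,\rho$. Consider the trajectory $\pi_t$ from $\po$ under $\rho\sigma\sigma\cdots$, and let $t_i=|\rho|+i|\sigma|$ and $Y_i=Y(\rho\sigma^i)$.

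The last thing played before $t_i$ is $\rho$, started from some $x_i\in\mathcal X$. Here $x_0=\po$, and $\|x_i-\po\|\le\delta$ for $i\ge1$ because of the pause. The space $Y_i$ contains the $k$ independent vectors $y_1(x_i),\dots,y_k(x_i)$. By the maximality of $k$, they span it. So \eqref{eq:incl}, \eqref{eq:slow} and Lemma \ref{lem:basic} show that $M(t_i,t_{i+1})$ maps $Y_i$ into $Y_{i+1}$ with norm at most $Ce^{\alpha T}e^{-2\alpha T}e^{L|\rho|}\le\frac12$.

For almost every $s\in[t_{i-1},t_i]$, the response $h_v(s,t_i)$ lies in $Y_i$, and its norm is bounded independently of $i$. Hence $\|h_v(s,t_l)\|=O(2^{-(l-i)})$ for $l\ge i$. Proposition \ref{prop:response} now gives, for a constant $C'$ independent of $i$ and $q$,
\[
\|M(t_i,t_{i+q})\|\le e^{-\gamma q|\sigma|}+C'\sum_{l=1}^qe^{-\gamma(l-1)|\sigma|}\,2^{-(q-l)} .
\]
This bounds the norm on all of $H$. Fix $q$ so large that the right side is at most $1/4$.

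\medskip\noindent\emph{Step 4: a global contraction.}
The derivative of $\Phi_{\sigma^q}$ is uniformly continuous. So there is $\delta'>0$ such that $\Phi_{\sigma^q}$ is $\frac12$-Lipschitz on the ball of radius $\delta'$ in $\cP$ around every $\pi_{t_i}$. Choose $m'$ so that $\mathbf 0_{m'}\rho$ maps all of $\cP$ into the ball around $\pi_{t_0}$, and put $\omega_i=\mathbf 0_{m'}\,\rho\,\sigma^{iq}$. Then $\ell(\omega_i)=O(2^{-i})$. All trajectories thus approach the one from $\po$ exponentially fast, and $\min_xW_{\omega_i}(x)\ge W_{\omega_i}(\po)-O(1)$ as $i\to\infty$.

Along the trajectory from $\po$, every copy of $\sigma$ starts in $\mathcal O$. By Step 1 it earns at least $W_{\tau|_T}(\po)-2(n_0+\eps T)-|\rho|$. Substituting $\omega_i$ into \eqref{eq:value} and letting $i\to\infty$ gives
\[
S\ge\frac{(V_\tau-3\alpha)T-2n_0-|\rho|}{(1+2\alpha/\gamma)T+|\rho|}.
\]
Let $T\to\infty$ and then $\alpha\to0$ to obtain $S\ge V_\tau$.
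\end{proof}

\subsubsection{Theorem \ref{th:two}}

\begin{proof}
Identify a profile with its qualified share $x\in[0,1]$. Trajectories of a scalar equation cannot cross, so each $\Phi_\sigma$ is increasing. Also, $U(x,\tau)$ has slope $u(1)\tau(1)-u(0)\tau(0)\ge0$ in $x$. Hence $W_\sigma(x)$ is nondecreasing in $x$.

(a) Given $\eps>0$, choose $\sigma$ with $W_\sigma(0)>(\Vs-\eps)|\sigma|$. The same inequality holds from every $x$. So any schedule that eventually repeats $\sigma$ has long-run utility at least $\Vs-\eps$. One pause brings $[0,1]$ into any given neighborhood of $\po$. It therefore suffices to find a neighborhood of $\po$ on which the iterates of $\Phi_\sigma$ converge to a single point. Lemma \ref{lem:basic} then controls the gaps within each period.

Suppose first that $F(\po,\tau)\ne0$ for some rule $\tau$. If $\Phi_\sigma(\po)=\po$, append this rule to $\sigma$ for a time short enough to preserve the strict inequality above. One may thus assume $\Phi_\sigma(\po)\ne\po$. Consider the maximal interval around $\po$ that is free of fixed points of the increasing map $\Phi_\sigma$. All its points converge monotonically under iteration to the same endpoint, as required.

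Suppose instead that $F(\po,\tau)=0$ for all $\tau$. Then the trajectory from $\po$ is constant and all its responses vanish. By Proposition \ref{prop:response}, $|\Phi_\sigma'(\po)|\le e^{-\gamma|\sigma|}<1$. So $\po$ is an attracting fixed point.

(b) Let $\Delta_t=\pi^A_t(1)-\pi^j_t(1)\ge0$ and $\bar\sigma_t=\max_v\sigma_t(v)$. The slope of $U$ is at least $\underline u\,\bar\sigma_t$, so
\[
\underline u\int_0^T\bar\sigma_t\Delta_t\,dt\le W_\sigma(\pi^A_0)-W_\sigma(\pi^j_0)\le W^*_T(\pi^A_0)-W_\sigma(\pi^j_0).
\]
Integrating Lemma \ref{lem:basic} gives $\gamma\int_0^T\Delta_t\,dt\le1+L\int_0^T\bar\sigma_t\Delta_t\,dt$. Combine the two inequalities and average over $j$.

For the last claim, the case $T\le t_0$ is trivial. Otherwise play the given schedule first, which earns at least $-t_0$. By monotonicity, every group then has qualified share at least $\pi^A_0(1)$. Continue with a schedule that earns at least $W^*_{T-t_0}(\pi^A_0)-1\ge W^*_T(\pi^A_0)-t_0-1$ from $\pi^A_0$. It earns at least as much from every group.
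\end{proof}

\subsubsection{Theorem \ref{th:price}}

\begin{proof}
(a) Choose $\sigma$ of length $T$ with $W_\sigma(\po)\ge W^*_T(\po)-1$. Put $m=\max\{0,R-1\}\,T+\sqrt T$. By Lemma \ref{lem:basic}, $\ell(\mathbf 0_m\sigma)<1$. Moreover, while $\sigma$ is played, all trajectories stay within $e^{-\gamma\sqrt T}$ of the one from $\po$. By \eqref{eq:value},
\[
\Vb\ge\frac{W^*_T(\po)-1-2Te^{-\gamma\sqrt T}}{\max\{1,R\}\,T+\sqrt T}.
\]
Take the limit superior as $T\to\infty$.

(b) \emph{Construction.} Let $\eps>0$ be small, and put $\lambda=R_0-2\eps$, $\delta=\eps/(5\lambda)$ and $b^*=\frac12-2\delta$. Let $I=[b^*-\delta,b^*+\delta]$ and $I'=[b^*-2\delta,b^*+2\delta]$. Choose smooth functions as follows:
\begin{itemize}
\item $\phi:[0,1]\to[\frac12,\frac12+\eps]$, with $0\le\phi'\le\lambda$ everywhere and $\phi'=\lambda$ on $I'$. This is possible because $4\delta\lambda<\eps$.
\item $\chi:[0,1]\to[0,1]$, supported in $I$, with $\chi(b^*)=1$.
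\item $\psi(b)=\eps b+c\,(\eps+\chi(b))$, where $0<c\le\eps$ and $c\max|\chi'|\le\eps$. Then $0<\psi\le3\eps$ and $0\le\psi'\le2\eps$.
\end{itemize}
Let $p(b)\in\cP$ put mass $\phi(b)$ on level $0$, mass $\psi(b)$ on level $d-1$, and the rest equally on the other levels. Define
\[
P(\beta)=(1-\gamma)\,\mathrm{Id}+\gamma\,\mathbf 1\,p(\beta(0)),
\]
where $\mathbf 1$ is the column of ones. This satisfies Assumption \ref{as:dyn}. Its mobility is $\gamma$, and its influence is at most $\gamma\max(\phi'+\psi')\le\gamma R_0$. Let $u(0)=-\eps$, $u(d-1)=1$, and $u=0$ on the other levels.

For one group, write $x=\pi(0)$, $z=\pi(d-1)$ and $b=\tau(0)x$. Then $\dot\pi=\gamma(p(b)-\pi)$, and in particular
\[
\dot x=\gamma(\phi(b)-x),\qquad\dot z=\gamma(\psi(b)-z).
\]
One has $U\le z-\eps b$, with equality when $\tau(d-1)=1$. Also $\int_0^Tz\,dt=\int_0^T\psi(b)\,dt+O(1)$. Hence
\begin{equation}\label{eq:exutil}
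\int_0^TU\,dt\le c\int_0^T\big(\eps+\chi(b_t)\big)\,dt+O(1),
\end{equation}
with equality when the top level is always selected.

\emph{Sighted policy.} Use $\tau^j(d-1)=1$ and $\tau^j(0)=b^*/\max\{b^*,x^j\}$. Since $\dot x^j\ge\gamma(\frac12-x^j)$, after a bounded time $x^j>b^*$ and $b^j=b^*$. All groups then converge to $p(b^*)$. The long-run utility is $c(1+\eps)$, which equals $\Vs$ by \eqref{eq:exutil}.

\emph{Blind schedules.} Suppose $x^A_0\ne x^B_0$ and $x^A_t-x^B_t\to0$. The two trajectories of the scalar equation never meet, and
\[
\frac d{dt}\log|x^A-x^B|=\gamma\Big(\frac{\phi(b^A)-\phi(b^B)}{x^A-x^B}-1\Big).
\]
The fraction is always nonnegative. Let $\mathcal E$ be the set of times at which $b^A\in I$ or $b^B\in I$. For large $t$, both $x^A$ and $x^B$ are at most $\frac12+2\eps$, and they differ by at most $\delta$. So for large $t\in\mathcal E$, both $b^A$ and $b^B$ lie in $I'$, and the fraction equals
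\[
\lambda\,\tau_t(0)\ \ge\ \mu:=\lambda\,\frac{1/2-3\delta}{1/2+2\eps}.
\]
The logarithm is bounded above, so $\mathcal E$ has upper density at most $1/\mu$. By \eqref{eq:exutil}, each group yields long-run utility at most $c(\eps+1/\mu)$. Since $\mu\to R_0$ as $\eps\to0$, part (b) follows.

Finally, under a constant rule $b^A_t$ converges. When $\mu>1$, its limit cannot be interior to $I$, since $\mathcal E$ would then have density $1$. So a constant equalizing rule earns at most $c\eps$, as claimed after the theorem.
\end{proof}

\subsection{Section \ref{sec:unknown}}

\begin{proof}[Proof of Theorem \ref{th:universal}]
Constants below may depend on $P$, but not on the epoch or the candidate. For a candidate $\sigma$ of epoch $n$, put $y_\sigma=\Phi_{\sigma^{n^2}}(\po)$. Let $h_v(s,n)$ denote the responses along one play of $\sigma$ from $y_\sigma$. This play continues a trajectory from $\po$, so Proposition \ref{prop:response} applies to it.

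\medskip\noindent\emph{Step 1: the measurements are accurate.}
By Lemma \ref{lem:basic}, each probe and each warm-up has Lipschitz constant at most $e^{-\gamma n^4+L(n^3+n)}$, which is at most $\eta^3$ for large $n$. Whatever the state of the groups before a probe of $(\sigma,\rho)$, the observed level thus has a distribution within $\eta^3$ of $\Phi_\rho(y_\sigma)$.

Given the earlier epochs, the observations of epoch $n$ are independent. By Hoeffding's inequality, a given empirical distribution is farther than $\eta^3$ from its mean with probability at most $2^{d+1}\exp(-2\eta^{-2})$. The epoch computes $\exp(O(n^3/\eta))$ such distributions. By the union bound and the Borel--Cantelli lemma, almost surely, for all large $n$ and all probed pairs,
\begin{equation}\label{eq:acc}
\|\hat\pi_\sigma(\rho)-\Phi_\rho(y_\sigma)\|\le2\eta^3 .
\end{equation}
Work on this event, with $n$ large. The score of $\sigma$ is then $W_\sigma(y_\sigma)+O(n\eta)$.

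Compare $\sigma$ and $\sigma^{s,v}$, both played from $y_\sigma$, and let $s'\in[s,s+\eta)$. The rule $\sigma$ is constant on this interval. On it, the two trajectories stay within $O(\eta^2)$ of each other, and their velocities differ by $\eta\,b_v(s')+O(\eta^2)$, with $b_v$ as in the proof of Proposition \ref{prop:response}. At time $s+\eta$ they therefore differ by $\eta^2b_v(s')+O(\eta^3)$. Expand the remaining flow to first order, and use $M(s+\eta,n)=M(s',n)+O(\eta e^{Cn})$ together with \eqref{eq:acc}. This gives
\begin{equation}\label{eq:fd}
\eta^{-2}\big(\hat\pi_\sigma(\sigma)-\hat\pi_\sigma(\sigma^{s,v})\big)=h_v(s',n)+O(\eta e^{Cn}).
\end{equation}
The error is $o(1/n)$ because $\eta=2^{-n^2}$.

\medskip\noindent\emph{Step 2: every passing candidate is stable.}
If $\sigma$ passes, then \eqref{eq:acc} and \eqref{eq:fd} give $\|\Phi_\sigma(y_\sigma)-y_\sigma\|\le2\eta$ and $\|h_v(s,n)\|\le2w(s)$ for all $s\in[0,n)$. By Proposition \ref{prop:response},
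\[
\|D\Phi_\sigma(y_\sigma)\|\le e^{-\gamma n}+\frac4{\kappa\gamma}\Big(\frac1n+ne^{-\gamma n/2}\Big)\le\frac14 .
\]
The second derivative of $\Phi_\sigma$ is $O(e^{Cn})$. So $\Phi_\sigma$ is $\frac12$-Lipschitz on the convex set
\[
\mathcal B_\sigma=\{x\in\cP:\|x-y_\sigma\|\le4\eta\},
\]
and it maps this set into itself. The warm-up maps all of $\cP$ into $\mathcal B_\sigma$. Every deployed play therefore starts in $\mathcal B_\sigma$, whatever the starting profile of the group, and earns $W_\sigma(y_\sigma)+O(n\eta e^{Ln})$.

\medskip\noindent\emph{Step 3: a nearly optimal candidate passes.}
Fix $\eps>0$. Take the schedule that Theorem \ref{th:value} provides for $\eps/2$. Repeat it many times, pad it with a pause to an integer length $p$, and approximate the result in $L^1$. This gives a step function $\rho$ of length $p$, with dyadic breakpoints and values, such that
\[
\ell(\rho)\le\tfrac12,\qquad\min_xW_\rho(x)\ge p(\Vb-\eps).
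\]
For large $n$, with $q=\lfloor n/p\rfloor$, the schedule $\sigma=\mathbf 0_{n-pq}\,\rho^q$ is a candidate. It satisfies $\|\Phi_\sigma(y_\sigma)-y_\sigma\|\le2^{-qn^2}\le\eta^2$. It also satisfies $\|h_v(s,n)\|\le C_\rho2^{-(n-s)/p}$, with $C_\rho$ independent of $n$. By \eqref{eq:acc} and \eqref{eq:fd}, it passes both tests for large $n$.

The selected candidate scores at least as much as this one. By Steps 1 and 2, each deployed play earns at least $n(\Vb-2\eps)$ for large $n$, from every starting profile.

\medskip\noindent\emph{Step 4: equality.}
Let $D_t$ be the diameter of $\Phi_t(\cP)$. Divide epoch $n$ into blocks, each being a probe, the warm-up, or one deployed play. A block lasts at most $2n^4$. For large $n$, Steps 1 and 2 show that every block at least halves $D_t$. Within a block, $D_t$ never exceeds $e^{Ln}$ times its value at the start of that block.

A time $t$ in epoch $n\geq 3$ satisfies $t\ge2^{(n-1)^2}$, so $n=O(\sqrt{\log t})$. Hence $\Omega(t/\log^2t)$ halvings occur before time $t$. It follows that $D_t\le e^{-t/\log^3t}$ for all large $t$.

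\medskip\noindent\emph{Step 5: utility.}
Let $T$ lie in epoch $n+1$. The time spent so far outside deployment is at most $E_2+\dots+E_{n+1}\le m_n\le T/n$. An unfinished play lasts at most $n+1=o(T)$. By Step 3,
\[
\liminf_{T\to\infty}\frac{W_{\tau|_T}(x)}T\ge\Vb-2\eps
\]
for every $x$ and every $\eps>0$. By Step 4 the realized schedule is equalizing, so the limit superior is at most $\Vb$ by definition. Hence the limit exists and equals $\Vb$.
\end{proof}

\end{document}
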